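# A SHORT CONVERGENCE PROOF FOR THE PROJECTION SCHEME FOR STRONGLY MONOTONE PROBLEMS ON PROX-REGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Bounkhel–Tadj–Hamdi convergence theorem for the projection scheme on a uniformly prox-regular set. The operator is compact-valued, strongly monotone and Hausdorff Lipschitz, and the step size lies in the original range. The distance from the operator value to the negative normal cone contracts at each step, so the iterates converge to a solution however the operator values are selected. Convergence of the selected values themselves needs a restriction, as an example shows. We obtain it under the selection rule used tacitly in the original proof.

*Key words and phrases:* Projection method, Prox-regular set, Tangent residual.

*Mathematics Subject Classification.* 49J40, 49J52, 49J53.

## 1. INTRODUCTION

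Variational inequalities express equilibrium under constraints. For a closed, possibly nonconvex, subset $C$ of a Hilbert space $H$ and a mapping $F:H\rightrightarrows H$, the equilibrium condition takes the form

$$\text{(NVP)}\qquad\text{find } x^*\in C \text{ and } y^*\in F(x^*) \text{ with } -y^*\in N(C;x^*),$$

where $N$ is the proximal normal cone.

Bounkhel, Tadj and Hamdi [4] studied the scheme $x^{n+1}\in Proj_C(x^n-\rho y^n)$, $y^n\in F(x^n)$. Their main result, [4, Theorem 3.1], gives convergence for suitable $\rho$ when $C$ is uniformly prox-regular and $F$ is compact-valued, strongly monotone and Hausdorff Lipschitz. Their proof compares two consecutive projections. It imports from [6, 10] the Lipschitz continuity of the projection on a tube around $C$ and the closedness of the graph of $N(C;\cdot)$. Later work treats related problems through fixed point equations for the projection (see for example [3]). Gradients of strongly convex functions are treated in [1].

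We follow instead the single number
$$e_n=d\big(0,\ y^n+N(C;x^n)\big).$$
The proof comes down to two inequalities about one step of the scheme,
$$\|x^{n+1}-x^n\|\le\zeta\rho\,e_n,\qquad \rho\,e_{n+1}\le q\,\|x^{n+1}-x^n\|,$$
where the hypotheses of [4] give $\zeta q<1$. This simplifies the argument in three ways.

1. Convergence follows from the definition of prox-regularity, with neither of the two imported theorems. A short lemma replaces the first, and the second is not needed in any form.
2. The number $e_n$ does not depend on the choice of $y^n$ in $F(x^n)$, so consecutive selections need not be compared.
3. The lemma applies to normal vectors of any length. For moving sets, this removes from the convergence proof both the tube estimates of [4, Lemma 4.3] and the closedness result [4, Proposition 4.1].

One assertion of [4, Theorem 3.1] has to be corrected. That theorem also claims that $y^n$ and $x^n-\rho y^n$ converge, which is false for unrestricted selections (Example 3.1). The proof in [4] uses the inequality $\|y^{n+1}-y^n\|\le\beta\|x^{n+1}-x^n\|$, where $\beta$ is the Lipschitz constant of $F$, but the algorithm does not enforce it. We prove all the original conclusions under this inequality, and we prove convergence of $x^n$ to a solution without it.

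The ingredients have antecedents. For convex sets and single-valued operators, $e_n$ is the tangent residual. Cai, Oikonomou and Zheng [5] use it as a potential for the extragradient method, and their Lemma 1 is the convex case of our first inequality. An estimate like the second serves as a stopping criterion on prox-regular sets in [2, Section 3.1]. Adding two normal inequalities, as in Lemma 2.1, is the classical way to estimate projections [6, 10], and we precede it by a truncation of the normal. Step 1 of the main proof adapts the fact that a monotone mapping is single-valued where it is lower semicontinuous [8].

Section 2 contains the lemma. Section 3 proves the main theorem and its version with a Lipschitz perturbation. Section 4 treats moving sets.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and $S\subset H$ a nonempty closed set. We write $d(z,S)$ for the distance from $z$ to $S$, and $Proj_S(z)$ for the set of nearest points. The *proximal normal cone* at $x\in S$ is
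$$N(S;x)=\{u\in H:\ x\in Proj_S(x+tu)\text{ for some }t>0\}.$$
In particular, $z-p\in N(S;p)$ whenever $p\in Proj_S(z)$. Expanding $\|tu\|^2\le\|x+tu-s\|^2$ shows that $u\in N(S;x)$ exactly when, for some $\sigma>0$,
$$\langle u,s-x\rangle\le\sigma\|s-x\|^2\quad\text{for all }s\in S.\tag{2.1}$$
Hence $N(S;x)$ is a convex cone.

**Definition 2.1** (as in [4]). Let $0<r'\le\infty$. The set $S$ is *uniformly $r'$-prox-regular* if
$$\langle u,s-x\rangle\le\frac{\|u\|}{2r'}\|s-x\|^2\quad\text{for all }x,s\in S,\ u\in N(S;x).\tag{2.2}$$

From now on $0<r<r'$ and $\zeta=(1-r/r')^{-1}$, with $1/\infty=0$.

**Lemma 2.1.** *Let $S$ be uniformly $r'$-prox-regular, $x\in S$, $\|z-x\|\le r$ and $p\in Proj_S(z)$. Then*
$$\|p-x\|\le\zeta\,\|z-x-u\|\quad\text{for every }u\in N(S;x).$$

*Proof.* We may assume $\|u\|\le r$. Otherwise, replace $u$ by the normal vector $ru/\|u\|$. This is the projection of $u$ onto the closed ball of radius $r$ about $0$, so it is no farther from the point $z-x$ of that ball. The vector $z-p\in N(S;p)$ also has norm at most $\|z-x\|\le r$. By (2.2),
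$$\begin{aligned}\|p-x\|^2&=\langle z-x-u,p-x\rangle+\langle u,p-x\rangle+\langle z-p,x-p\rangle\\&\le\|z-x-u\|\,\|p-x\|+\frac r{r'}\|p-x\|^2 .\end{aligned}$$
Rearranging gives the claim. □

The lemma also recovers the known fact [6] that the required projections exist. For this purpose alone we quote a result, the Stechkin–Edelstein density theorem [7]: *for any nonempty closed subset of a Hilbert space, the points having a nearest point in that subset are dense in the space.*

**Proposition 2.2.** *If $S$ is uniformly $r'$-prox-regular and $d(z,S)<r$, then $Proj_S(z)\ne\emptyset$.*

*Proof.* Take $z_j\to z$ with $p_j\in Proj_S(z_j)$. For large $i,j$ we have $\|z_i-p_j\|\le\|z_i-z_j\|+d(z_j,S)<r$. Lemma 2.1, with $x=p_j$ and $u=z_j-p_j$, gives $\|p_i-p_j\|\le\zeta\|z_i-z_j\|$. So $p_j$ converges to some $p\in S$, and $\|z-p\|=\lim d(z_j,S)=d(z,S)$. □

## 3. MAIN RESULTS

In this section $C$ is nonempty, closed and uniformly $r'$-prox-regular.

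### 3.1. $F$ Strongly Monotone

The algorithm, the assumptions and the range of $\rho$ are those of [4, Theorem 3.1].

**Algorithm 3.1.**

1. Take $\rho>0$, $x^0\in C$ and $y^0\in F(x^0)$.
2. Given $x^n$ and $y^n$, put $z^{n+1}=x^n-\rho y^n$. Take any $x^{n+1}\in Proj_C(z^{n+1})$ and any $y^{n+1}\in F(x^{n+1})$.

**Assumptions $\mathcal A_1$.** There are $\alpha,\beta>0$ such that, for all $x,x'\in C$:

1. $\langle y-y',x-x'\rangle\ge\alpha\|x-x'\|^2$ whenever $y\in F(x)$ and $y'\in F(x')$.
2. $F(x)$ is nonempty and compact, and its Hausdorff distance from $F(x')$ is at most $\beta\|x-x'\|$. Thus each $y\in F(x)$ is within $\beta\|x-x'\|$ of some point of $F(x')$.
3. $\alpha\zeta>\beta\sqrt{\zeta^2-1}$.

Put
$$\epsilon=\frac{\sqrt{\alpha^2\zeta^2-\beta^2(\zeta^2-1)}}{\zeta\beta^2},\qquad q=\sqrt{\max\{0,\,1-2\rho\alpha+\rho^2\beta^2\}}.$$
Expanding the square gives the usual estimate
$$\|h-\rho g\|\le q\|h\|\quad\text{whenever }\langle g,h\rangle\ge\alpha\|h\|^2\text{ and }\|g\|\le\beta\|h\|.\tag{3.1}$$

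**Theorem 3.1.** *Suppose that $\mathcal A_1$ holds and that, at every iteration of Algorithm 3.1,*
$$\frac\alpha{\beta^2}-\epsilon<\rho<\min\Big\{\frac\alpha{\beta^2}+\epsilon,\ \frac r{\|y^n\|+1}\Big\}.\tag{3.2}$$

*(a) The algorithm is well defined, and $x^n$ converges strongly to a solution $x^*$ of (NVP).*

*(b) If the selections also satisfy*
$$\|y^{n+1}-y^n\|\le\beta\|x^{n+1}-x^n\|\quad(n\ge0),\tag{S}$$
*then $y^n\to y^*\in F(x^*)\cap-N(C;x^*)$ and $z^n\to x^*-\rho y^*$ strongly.*

*Proof.* Since $\|z^{n+1}-x^n\|=\rho\|y^n\|<r$, the projections exist by Proposition 2.2. Also $\zeta q<1$, because
$$1-2\rho\alpha+\rho^2\beta^2-\zeta^{-2}=\beta^2\big[(\rho-\alpha/\beta^2)^2-\epsilon^2\big]<0 .$$

*Step 1. For $x\in C$, the set $y+N(C;x)$ is the same for all $y\in F(x)$.* Let $y,y'\in F(x)$ and $s\in C$. Choose $v\in F(s)$ with $\|v-y'\|\le\beta\|s-x\|$. By monotonicity,
$$\langle y-y',s-x\rangle\le\langle v-y',s-x\rangle\le\beta\|s-x\|^2 .$$
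By (2.1), $y-y'$ lies in the convex cone $N(C;x)$. So does $y'-y$, by symmetry, and the claim follows.

*Step 2. The number $e_n=d(0,y^n+N(C;x^n))$ contracts.* Put $h=x^{n+1}-x^n$. Apply Lemma 2.1 with $x=x^n$, $z=z^{n+1}$ and take the infimum over the cone $N(C;x^n)$:
$$\|h\|\le\zeta\rho\,e_n.\tag{3.3}$$
Choose $v\in F(x^{n+1})$ with $\|v-y^n\|\le\beta\|h\|$. By Step 1 we may compute $e_{n+1}$ with $v$ in place of $y^{n+1}$. Since $-\rho y^n-h=z^{n+1}-x^{n+1}\in N(C;x^{n+1})$, estimate (3.1) gives
$$\rho\,e_{n+1}\le\|\rho(v-y^n)-h\|\le q\|h\|.\tag{3.4}$$
Thus $e_{n+1}\le\zeta q\,e_n$. By (3.3), $\sum\|x^{n+1}-x^n\|<\infty$, so $x^n\to x^*\in C$.

*Step 3. The limit is a solution.* The set $F(x^*)$ is compact and $d(y^n,F(x^*))\le\beta\|x^n-x^*\|\to0$. So a subsequence of $y^n$ converges to some $y^*\in F(x^*)$. Passing to the limit along it in $\|z^{n+1}-x^{n+1}\|=d(z^{n+1},C)$ gives $x^*\in Proj_C(x^*-\rho y^*)$. Hence $-y^*\in N(C;x^*)$, which proves (a). Under (S) we have $\sum\|y^{n+1}-y^n\|<\infty$, so the whole sequence $y^n$ converges to $y^*$. This proves (b). □

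Rule (S) is a selection rule of Nadler's type [9]. It is automatic for single-valued $F$, and it can always be met by taking $y^{n+1}$ nearest to $y^n$. It cannot be deleted from (b).

**Example 3.1.** Let $H=\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $F(s,t)=\{s\}\times[-1,1]$. Take $\alpha=\beta=\rho=1$, $r'=6$ and $r=3$, so that $\zeta=2$ and $\epsilon=1/2$. Then $\mathcal A_1$ holds. The sequences
$$x^n=(0,0),\qquad y^n=(0,(-1)^n),\qquad z^{n+1}=-y^n$$
obey Algorithm 3.1, and (3.2) reads $1/2<1<3/2$. Neither $y^n$ nor $z^n$ converges.

**Remark 3.2.** For $r'<\infty$, part (a) remains true if each iteration uses its own $\rho_n$ satisfying (3.2). Indeed, $a=\alpha/\beta^2-\epsilon$ is then positive, and $\rho_n\|y^n\|<r-a$. Lemma 2.1 with $r-a$ in place of $r$ gives (3.3) with a fixed $\zeta'<\zeta$, while (3.4) gives $\rho_ne_{n+1}\le\|h\|/\zeta$. Hence $e_{n+1}\le(\zeta'/\zeta)e_n$. As $a<\rho_n<r$, the steps are summable, and Step 3 applies along a subsequence on which $\rho_n$ also converges.

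### 3.2. $F$ with a Lipschitz Perturbation

Now let $F=F_1+F_2$, where $F_2$ need not be monotone.

**Algorithm 3.2.** Proceed as in Algorithm 3.1, with $y^n\in F_1(x^n)$, $w^n\in F_2(x^n)$ and $z^{n+1}=x^n-\rho(y^n+w^n)$. Select $w^{n+1}$ so that
$$\|w^{n+1}-w^n\|\le\eta\|x^{n+1}-x^n\|.\tag{S$'$}$$

**Assumptions $\mathcal A_2$.** $F_1$ satisfies (1) and (2) of $\mathcal A_1$, and $F_2$ satisfies (2) with a constant $\eta\ge0$ in place of $\beta$.

Like (S), rule (S′) is used tacitly in [4].

**Theorem 3.3.** *Suppose that $\mathcal A_2$ holds, that $\zeta(q+\rho\eta)<1$, and that $\rho\|y^n+w^n\|<r$ at every iteration. Then Algorithm 3.2 is well defined, and $x^n$ converges strongly to a solution of (NVP). Under (S), $y^n$ and $z^n$ converge strongly as well.*

*Proof.* The projections exist by Proposition 2.2. Step 1 applies to $F_1$. With $e_n=d(0,y^n+w^n+N(C;x^n))$, inequality (3.3) is unchanged. With $v\in F_1(x^{n+1})$ chosen as before, (3.4) becomes
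$$\rho\,e_{n+1}\le\|\rho(v-y^n)-h\|+\rho\|w^{n+1}-w^n\|\le(q+\rho\eta)\|h\|.$$
So the steps are summable and $x^n\to x^*\in C$. By (S′), $w^n$ converges, and its limit lies in $F_2(x^*)$ because $d(w^n,F_2(x^*))\to0$. Step 3 now applies with $y^n+w^n$ in place of $y^n$. □

**Remark 3.4.** Theorems 3.4, 4.2 and 4.4 of [4] require $\rho\eta<\theta$ and $|\rho-m|<\varepsilon$, where
$$m=\frac{\alpha-\theta\eta}{\beta^2-\eta^2},\qquad\varepsilon=\frac{\sqrt{(\alpha-\theta\eta)^2-(\beta^2-\eta^2)(1-\theta^2)}}{\beta^2-\eta^2}.$$
Here $\theta=1/\zeta$ in the first theorem, $\theta=(1-k)/\zeta$ in the other two (with $k$ as in Section 4), and $\eta=0$ in the second. These conditions force $\beta>\eta$, and
$$1-2\rho\alpha+\rho^2\beta^2-(\theta-\rho\eta)^2=(\beta^2-\eta^2)\big[(\rho-m)^2-\varepsilon^2\big]<0.$$
Hence $q+\rho\eta<\theta$. The remaining bound on $\rho$ in each of those theorems implies $\rho\|y^n+w^n\|<r$. So Theorem 3.3 above and Theorem 4.1 below cover all the step sizes allowed there.

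## 4. EXTENSION

Let $C:H\rightrightarrows H$ have nonempty, closed, uniformly $r'$-prox-regular values, and let $F=F_1+F_2$. The problem is now

$$\text{(SNVP)}\qquad\text{find } x^*\in C(x^*)\text{ with }0\in F(x^*)+N(C(x^*);x^*).$$

**Algorithm 4.1.** Proceed as in Algorithm 3.2, including (S′), with $x^0\in C(x^0)$ and $x^{n+1}\in Proj_{C(x^n)}(z^{n+1})$.

**Assumptions $\mathcal A_3$.** Assumptions $\mathcal A_2$ hold on all of $H$, and there are $\kappa,k\ge0$ such that, for all $x,x',z,z'\in H$:

1. $|d(z,C(x))-d(z',C(x'))|\le\|z-z'\|+\kappa\|x-x'\|$.
2. $\|p-p'\|\le k\|x-x'\|$ whenever $p\in Proj_{C(x)}(z)$ and $p'\in Proj_{C(x')}(z)$.

**Theorem 4.1.** *Suppose that $\mathcal A_3$ holds and that $\zeta(q+\rho\eta)+k<1$. Let $x^n,y^n,w^n,z^n$ be sequences generated by Algorithm 4.1, with $\rho\|y^n+w^n\|<r$ for all $n$. Then all four converge strongly, and $\lim x^n$ solves (SNVP).*

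*Proof.* Since $N(H;x)=\{0\}$, Step 1 of the proof of Theorem 3.1 shows that $F_1$ is single-valued. So (S) holds.

Fix $n\ge1$ and put $S=C(x^{n-1})$. We have $x^n\in S$ and $\|z^{n+1}-x^n\|<r$, so there is $p\in Proj_S(z^{n+1})$. Lemma 2.1 with $u=z^n-x^n$, followed by (3.1) and (S′), gives
$$\|p-x^n\|\le\zeta\|z^{n+1}-z^n\|\le\zeta(q+\rho\eta)\|x^n-x^{n-1}\|.$$
By (2) of $\mathcal A_3$, $\|x^{n+1}-p\|\le k\|x^n-x^{n-1}\|$. Adding shows that the steps decrease geometrically. By (S) and (S′), all four sequences converge. Their limits satisfy $y^*\in F_1(x^*)$, $w^*\in F_2(x^*)$ and $z^*=x^*-\rho(y^*+w^*)$.

By (1) of $\mathcal A_3$, we may pass to the limit in
$$d(x^{n+1},C(x^n))=0,\qquad d(z^{n+1},C(x^n))=\|z^{n+1}-x^{n+1}\|.$$
This gives $x^*\in Proj_{C(x^*)}(z^*)$, so $-(y^*+w^*)\in N(C(x^*);x^*)$. □

**Remark 4.2.** In [4], condition (2) of $\mathcal A_3$ is written for projections defined on all of $H$, in which case Algorithm 4.1 is well defined. Without that convention, it suffices that $\rho\|y^n+w^n\|\le\lambda$ with $(1+2\kappa)\lambda<r$, which holds in [4, Theorem 4.2]. Indeed, $x^1$ exists and $\|x^1-x^0\|\le2\lambda$, and the steps do not increase as long as they are defined. Hence $d(z^{n+1},C(x^n))\le\lambda+2\kappa\lambda<r$, and Proposition 2.2 supplies $x^{n+1}$.

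## 5. CONCLUSION

Under the hypotheses of [4, Theorem 3.1], convergence of the iterates reduces to the one-step inequalities (3.3) and (3.4). Prox-regularity enters only through Lemma 2.1. The same lemma yields the other three convergence theorems of [4], once the selection rules used there are made explicit.
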